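# The Restricted Isometry Constant and the Penalty Parameter of Principal Component Pursuit with Reduced Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In principal component pursuit with reduced linear measurements, one observes the projection $\mathcal P_QM$ of a low-rank plus sparse matrix $M$. You, Wan, and Xu proved a restricted isometry property (RIP) for a random subspace $Q$, one incoherent low-rank matrix, and a vanishing fraction $\rho$ of random corruptions. We determine the restricted isometry constant asymptotically for every subspace $Q$ whose complement is not concentrated on a few rows or columns. The result holds for every $\rho$, simultaneously for all low-rank matrices, and without incoherence: the corruptions multiply the squared lower isometry constant by $1-\rho$. For random $Q$, we also improve the bound on the parameter $\tau$ of the strongly convex program. Up to rank about $n^{2/3}$, the Frobenius norm of the data can be replaced by its largest entry, with the optimal constant $1$.

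## 1. Introduction

Principal component pursuit separates a data matrix into a low-rank part and a sparse part by convex optimization [2]. In image alignment and compressive imaging, only the projection of the data onto a subspace $Q$ is available. Exact recovery in this setting was established by Ganesh et al. [3] and Wright et al. [4].

Adding Frobenius terms with weight $1/(2\tau)$ makes the program strongly convex and its dual smooth. A small $\tau$ is computationally preferable, provided that recovery stays exact. Zhang et al. [5] studied this question for complete observations, and their bound was corrected in [6] to one of order $\|M\|_F/\lambda$. You, Wan, and Xu [1] proved an RIP for $\mathcal P_Q$ and used it to state such a bound in terms of $\|\mathcal P_QM\|_F$. For sparse vectors alone, Lai and Yin [7] showed that a multiple of the largest entry suffices.

Later work made the RIP uniform for random measurement maps. Tanner and Vary [8] treat all sums of a rank-$r$, $\mu$-incoherent matrix and an $s$-sparse matrix, provided that $\mu r\sqrt s<\sqrt{mn}$. At a fixed corruption density, this allows only bounded rank. The covering bounds of Zhang and Kileel [9] for polynomial images need no incoherence, at a logarithmic cost. These approaches require random measurements and give upper bounds with unspecified constants. In image alignment, however, $Q^\perp$ is spanned by Jacobians and cannot be taken at random [3]. This paper treats a fixed $Q$ and finds the constant itself.

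### 1.1. Contents and Notations

Matrices are real and $m\times n$, with $n\le m$ and $m\ge3$. Put $N=mn$ and $e_{ij}=e_ie_j^*$. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. A *unit* matrix has Frobenius norm one, and $G$ denotes a standard Gaussian matrix.

We write $K=Q^\perp$ and $p=\dim K\ge1$. A set of entries is identified with the space of matrices supported in it. The notation $\Omega\sim\mathrm{Ber}(\rho)$ means that the indicators $\chi_{ij}$ of $\Omega$ are independent with mean $\rho$. The letter $C$ denotes absolute constants that may change from line to line. "With high probability" means with probability at least $1-Cm^{-10}$.

### 1.2. Basic Problem and Main Results

Let $M=L_0+S_0$ and, as in [3], $\lambda=1/\sqrt m$. The strongly convex program is

$$
\begin{aligned}
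&\text{minimize}&& f(L,S)=\|L\|_*+\lambda\|S\|_1+\frac{\|L\|_F^2+\|S\|_F^2}{2\tau}\\
&\text{subject to}&& \mathcal P_Q(L+S)=\mathcal P_QM .
\end{aligned}\tag{1}
$$

A matrix $L_0$ of rank $r\ge1$, with reduced singular value decomposition $U\Sigma V^*$, is $\mu$-incoherent if

$$
\max_i\|U^*e_i\|^2\le\frac{\mu r}{m},\qquad \max_j\|V^*e_j\|^2\le\frac{\mu r}{n},\qquad \|UV^*\|_\infty\le\sqrt{\frac{\mu r}{N}} .
$$

The result to be improved is the following.

**Theorem 1** (see [1, Theorems 4 and 5]). *Let $Q$ be Haar distributed with $p<C_pn$, let $L_0$ be $\mu$-incoherent, and let $\operatorname{supp}S_0\sim\mathrm{Ber}(\rho)$. Assume that*

$$
r<\frac{C_rn}{\mu\log^2m},\qquad r\le\frac{N\delta^2}{300p}-\frac53\log n,\qquad \rho<\rho_0,\qquad\rho\le\frac{\delta^2}{1600\,p\log(Np)} .
$$

*Then, outside an event of polynomially small probability,*

$$
(1-\delta)\|M\|_F\le\|\mathcal P_QM\|_F\le(1+\delta)\|M\|_F,\tag{2}
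$$

*and (1) recovers $(L_0,S_0)$ when $\lambda\tau\ge 8\sqrt{15}\,\|\mathcal P_QM\|_F/(3(1-\delta))$.*

For a single matrix independent of $Q$, (2) is a Johnson–Lindenstrauss estimate. We study its uniform version. Define

$$
\sigma_r(\Omega)=\inf\left\{\frac{\|\mathcal P_Q(L+S)\|_F}{\|L+S\|_F}:\ \operatorname{rank}L\le r,\ S\in\Omega,\ L+S\ne0\right\},\qquad \sigma_r=\sigma_r(\emptyset).
$$

The smallest $\delta$ for which (2) holds for all these matrices is $1-\sigma_r(\Omega)$. Both $L$ and $S$ may depend on $\Omega$ and $Q$, and they may almost cancel.

Two quantities measure the concentration of $K$. Let $\gamma=\max_{ij}\|\mathcal P_Ke_{ij}\|_F^2$. Let $\omega_k$ be the maximum of $\|\mathcal P_EH\|_F$ over unit $H\in K$ and sets $E$ consisting of at most $k$ rows or of at most $k$ columns.

**Theorem 2.** *Let $Q$ be any fixed proper subspace, let $r,k\ge1$ be integers, and let $\Omega\sim\mathrm{Ber}(\rho)$ with $0\le\rho\le1$. With high probability,*

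$$
\left|\sigma_r(\Omega)^2-(1-\rho)\,\sigma_r^2\right|\le C\left[\omega_k+\left(\frac{r\log^2m}{k}\right)^{1/4}+\sqrt{\gamma\log m}\right].\tag{3}
$$

**Corollary 3.** *Let $\Omega\sim\mathrm{Ber}(\rho)$.*

*(a) If $Q$ is fixed and $\|H\|^2\le\kappa\|H\|_F^2$ for all $H\in K$, then with high probability*

$$
|\sigma_r(\Omega)^2-(1-\rho)|\le C(\kappa r\log^2m)^{1/6}.
$$

*(b) If $Q$ is Haar distributed and independent of $\Omega$, then with high probability*

$$
|\sigma_r(\Omega)^2-(1-\rho)|\le C\left(\frac{r\log^2m}{n}\right)^{1/6}+C\sqrt{\frac{p\log m}{N}} .
$$

When these errors tend to zero, the restricted isometry constant tends to $1-\sqrt{1-\rho}$. Thus, for fixed $\delta\in(0,1)$ and fixed $\rho$, (2) holds uniformly if $\rho<2\delta-\delta^2$ and fails for some $L+S$ if $\rho>2\delta-\delta^2$. Part (a) covers the deterministic model of [3]. There $K$ has an orthonormal basis whose squared operator norms are at most $\nu/n$, so one can take $\kappa=\nu p/n$.

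**Remark 4.** The support must be random, and the factor $\log^2m$ in (3) cannot be replaced by $o(\log m)$. To see this, take $m=n$ and $K=\operatorname{span}(I)$. Then $\gamma=1/n$, $\omega_k^2=k/n$, and $\sigma_r^2=1-r/n$ for $k,r\le n$. If $\Omega$ is the diagonal, then $\sigma_r(\Omega)=0$, which proves the first claim.

For the second we use the standard clique cover bound on minrank; see [14]. Let $\rho=1/2$, and join $i$ to $j$ when both $(i,j)$ and $(j,i)$ lie in $\Omega$. With probability tending to one, this random graph can be partitioned into at most $r=\lceil Cn/\log n\rceil$ cliques [15]. The sum $L$ of the corresponding all-ones blocks has rank at most $r$, and $I-L\in\Omega$. Hence the left side of (3) tends to $1/2$. With $o(\log m)$ in place of $\log^2m$, a suitable $k=o(n)$ would make the right side tend to zero.

Our second theorem concerns the choice of $\tau$. Put

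$$
\beta=\frac{\mu r}{n}+\frac pN,\qquad D=\mathcal P_QM .
$$

**Theorem 5.** *There is an absolute constant $C_0$, and for each $\varepsilon\in(0,1]$ a constant $c_\varepsilon>0$, with the following property. Let $L_0$ be fixed and $\mu$-incoherent, let $\Omega\sim\mathrm{Ber}(\rho)$, and let $S_0\in\Omega$ depend arbitrarily on $\Omega$. Let $Q$ be Haar distributed and independent of $(\Omega,S_0)$. If $\rho\le c_\varepsilon$ and $\beta\log m\le c_\varepsilon$, then with high probability $(L_0,S_0)$ is the unique solution of (1) for every $\tau>0$ such that*

$$
\lambda\tau\ge(1+\varepsilon)\|D\|_\infty+C_0\beta^{3/2}\log m\cdot\min\{\sqrt n\|D\|_\infty,\|D\|_F\}.\tag{4}
$$

*The second term can be omitted if $\|L_0\|_\infty\le\|M\|_\infty$.*

For large $m$, the conditions on $\rho$ and $\beta$ follow from those of Theorem 1. For small $c_\varepsilon$, the right side of (4) never exceeds $3\|D\|_F$, whereas Theorem 1 asks for more than $10\|D\|_F$. If $\beta^3n\log^2m\to0$, it equals $(1+\varepsilon+o(1))\|D\|_\infty$. This happens, for example, when $p=O(n)$ and $\mu r=o((n/\log m)^{2/3})$.

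**Proposition 6.** *For any $Q$, if $(L_0,S_0)$ solves (1), then $\lambda\tau\|L_0\|_1\ge\langle L_0-S_0,L_0\rangle$.*

Let $L_0$ be the all-ones matrix and $S_0=-\mathcal P_\Omega L_0$. Then recovery requires $\lambda\tau\ge1\ge\|M\|_\infty$. Lemma 11 below gives $\|D\|_\infty=(1+o(1))\|M\|_\infty$ when $\beta\log m\to0$. Therefore $1+\varepsilon$ in (4) cannot be replaced by a constant below $1$. In this example, with $p=O(n)$, the bound of Theorem 1 is too large by a factor of order $\sqrt{mn}$.

### 1.3. Contributions and Organization

Compared with Theorem 1, the RIP is now uniform, needs neither incoherence nor a random $Q$, and has an asymptotically exact constant for every $\rho$. In the Haar model, the codimension may be $o(mn/\log m)$ instead of $O(n)$. The results of [8, 9] also cover arbitrary supports and strongly compressive random maps, which we do not treat.

Section 2 proves Theorem 2. It uses the reweighting lemma of Cohen et al. [10], Maurey's empirical method, Grothendieck's inequality as used for the max-norm in [12], and the decomposition by magnitudes of Haviv and Regev [11]. The new steps are the entropy bound of Lemma 8 and the joint sampling estimate of Lemma 9. An earlier uniform sampling estimate for incoherent matrices, with quadratic dependence on the rank, is in [13]. Section 3 proves Theorem 5, and Section 4 concludes.

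## 2. The Proof of Theorem 2

The matrices $L+S$ form a set closed under scalar multiplication, and $\sigma_r(\Omega)$ is the sine of the infimal angle between this set and $K$. Measuring the angle from $K$ and minimizing over $S$ gives

$$
\sigma_r(\Omega)=\inf\{\|\mathcal P_{\Omega^\perp}(H-L)\|_F:\ H\in K\text{ unit},\ \operatorname{rank}L\le r\}.\tag{5}
$$

We first reduce to a class of well-spread matrices $L$ and then control sampling uniformly on that class.

### 2.1. Bounding the Entropy of Flat Matrices

Call a subspace of $\mathbb R^m$ or $\mathbb R^n$ *$\alpha$-flat* if its orthogonal projection has all diagonal entries at most $\alpha$. Call a matrix $\alpha$-flat if its column and row spaces are.

**Lemma 7** (see [10, Lemma 1 and Theorem 2]). *Let $A$ be a matrix with $r$ columns, and let $\alpha>0$. There is a diagonal matrix $\Lambda$ with diagonal entries in $[0,1]$, at most $r/\alpha$ of which differ from $1$, such that the column space of $\Lambda A$ is $\alpha$-flat.*

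*Grothendieck's Inequality* (see [12]). If $Z_{ij}=\langle a_i,b_j\rangle$ for vectors of norm at most one, then $Z/2$ is a convex combination of rank-one matrices with entries $\pm1$.

**Lemma 8.** *For $0<t\le\sqrt\alpha$, there is a set $\mathcal N_t$ with $\log|\mathcal N_t|\le C\alpha t^{-2}\log m$ such that every $\alpha$-flat unit matrix is within $\|\cdot\|_\infty$-distance $t$ of a member of $\mathcal N_t$.*

*Proof.* Put $\ell=\alpha/t^2\ge1$. Let $L$ be an $\alpha$-flat unit matrix, with column and row projections $P$ and $P'$. Reorder it so that its row norms $x_i$ and column norms $y_j$ are nonincreasing. Then $x_i^2\le1/i$, $y_j^2\le1/j$, and

$$
L_{ij}=\langle Pe_i,Le_j\rangle=\langle L^*e_i,P'e_j\rangle,\qquad |L_{ij}|\le\sqrt{\alpha/\max(i,j)}.\tag{6}
$$

For each $d=1,2,4,\dots$ with $d\le\ell$, consider the blocks

$$
\{i<2d,\ d\le j<2d\},\qquad\{d\le i<2d,\ j<d\},
$$

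omitting empty ones. These blocks are disjoint. Every entry outside them has $\max(i,j)>\ell$, so by (6) it can be approximated by zero.

For a block of the first kind, put $u_d=1+\lfloor\ell y_d^2\rfloor$, so that $\sqrt\alpha\,y_d\le t\sqrt{u_d}$. By the first representation in (6) and Grothendieck's inequality, the block equals $2t\sqrt{u_d}\,\mathbb E[ab^*]$ for random sign vectors $a,b$. Average $s=u_d\lceil32\log m\rceil$ independent copies of $2t\sqrt{u_d}\,ab^*$. By Hoeffding's inequality, a given entry has error greater than $t$ with probability at most $2e^{-s/(8u_d)}\le2m^{-4}$. Hence some such average is within $t$ on the whole block.

This average is specified by $u_d$ and at most $3ds$ signs, which takes at most $Cdu_d\log m$ bits. Since $dy_d^2\le2\sum_{d/2<j\le d}y_j^2$,

$$
\sum_d du_d\le\sum_d d+\ell\sum_d dy_d^2\le4\ell .
$$

Blocks of the second kind are handled in the same way, using $x_d$ and the second representation in (6). Listing the original indices of the at most $2\ell$ rows and $2\ell$ columns involved takes another $C\ell\log m$ bits. So the approximation is specified by $C\ell\log m$ bits in total. $\square$

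### 2.2. Bounding the Behavior of $\|\mathcal P_{\Omega^\perp}(H-L)\|_F$

We use two standard inequalities.

*Matrix Bernstein Inequality* [16]. Let $X_i$ be independent, centered, symmetric $p\times p$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\mathbb P\{\|\sum_iX_i\|>t\}\le2p\exp(-t^2/(2v+2Rt/3))$.

*Convex Concentration* [17, Theorem 6.10]. If $F$ is a convex, $R$-Lipschitz function of independent variables in $[0,1]$, then $\mathbb P\{F>\mathbb EF+Rt\}\le e^{-t^2/2}$.

**Lemma 9.** *Let $\alpha\ge1/m$. Assume that $\zeta:=(\alpha\log^2m)^{1/4}\le1/4$ and $\gamma\log m\le1$. With high probability, all $H\in K$ and all $\alpha$-flat $L$ satisfy*

$$
\Big|\|\mathcal P_{\Omega^\perp}(H-L)\|_F^2-(1-\rho)\|H-L\|_F^2\Big|\le\Delta\,(\|H\|_F^2+\|L\|_F^2),\tag{7}
$$

*where $\Delta=C(\zeta+\sqrt{\gamma\log m})$.*

*Proof.* Put $\xi_{ij}=\chi_{ij}-\rho$ and $[X,Y]=\sum\xi_{ij}X_{ij}Y_{ij}$. The left side of (7) is $|[H-L,H-L]|$. By bilinearity, it suffices to bound $[H,H]$, $[L,L]$, and $[H,L]$ for unit $H$ and $L$.

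*The term $[H,H]$.* The operators $\xi_{ij}\,\mathcal P_Ke_{ij}\otimes\mathcal P_Ke_{ij}$ on $K$ satisfy the matrix Bernstein hypotheses with $R=v=\gamma$. So, with high probability, $|[H,H]|\le C\sqrt{\gamma\log m}$ for all unit $H\in K$.

*Decomposition of $L$.* Let $J=\lceil2\log_2m\rceil$ and $h_l=2^{-l}\sqrt\alpha$ for $1\le l\le J$. Choose $X_l\in\mathcal N_{\zeta h_l}$ with $\|L-X_l\|_\infty\le\zeta h_l$. Let $E_l$ be the set of entries for which $l$ is the first index with $|(X_l)_{ij}|\ge h_l$. Put $Z_l=\mathcal P_{E_l}X_l$ and $Z=\sum_lZ_l$. The sets $E_l=\operatorname{supp}Z_l$ are disjoint.

On $E_l$ we have

$$
(1-\zeta)h_l\le|L_{ij}|\le2(1+\zeta)h_l .
$$

The upper bound follows from the minimality of $l$, or from (6) if $l=1$. Thus $\|Z_l\|_\infty\le3h_l$, and $|L_{ij}-Z_{ij}|\le2\zeta|L_{ij}|$ on $E_l$. Outside all the $E_l$, we have $|L_{ij}|\le2h_J\le2m^{-2}$. Therefore

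$$
\|L-Z\|_F\le2\zeta+2/m\le4\zeta,\qquad \sum_l\|Z_l\|_F^2=\|Z\|_F^2\le4.\tag{8}
$$

The matrix $Z_l$ is determined by $X_1,\dots,X_l$. By Lemma 8, the possible $Z_l$ form a deterministic family $\mathcal Z_l$ with $\log|\mathcal Z_l|\le C4^l\zeta^{-2}\log m$. Put $v_l=C_14^l\zeta^{-2}\log m$, with an absolute constant $C_1$ so large that

$$
\sum_l|\mathcal Z_l|e^{-v_l}\le m^{-10}.\tag{9}
$$

The number $b=h_l\sqrt{v_l}$ does not depend on $l$, and $b\sqrt J\le C\sqrt\alpha\,\zeta^{-1}\log m=C\zeta$.

*The term $[Z,Z]$.* For fixed $Z_l\in\mathcal Z_l$, we have $\sum_{ij}(Z_l)_{ij}^4\le9h_l^2\|Z_l\|_F^2$. Hoeffding's inequality gives $|[Z_l,Z_l]|\le3b\|Z_l\|_F$, except with probability $2e^{-2v_l}$. By (9), this holds with high probability for all members of all the families. Then, by disjointness and (8),

$$
|[Z,Z]|\le3b\sum_l\|Z_l\|_F\le6b\sqrt J\le C\zeta .
$$

*The term $[H,Z]$.* For fixed $Z_l\in\mathcal Z_l$, define

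$$
|H|_l^2=\|\mathcal P_{E_l}H\|_F^2+J^{-1}\|H\|_F^2,\qquad F=\sup\{[H,Z_l]:H\in K,\ |H|_l\le1\}.
$$

The function $F$ is convex and $3h_l$-Lipschitz in $(\chi_{ij})$. Since the $\xi_{ij}$ are independent and centered,

$$
\mathbb EF\le\sqrt J\;\mathbb E\Big\|\sum_{ij}\xi_{ij}(Z_l)_{ij}\mathcal P_Ke_{ij}\Big\|_F\le\sqrt{J\gamma}\,\|Z_l\|_F .
$$

So $F\le\sqrt{J\gamma}\|Z_l\|_F+5b$, except with probability $e^{-v_l}$. By (9), this bound also holds simultaneously for all the families. For unit $H$ we have $\sum_l|H|_l^2\le2$, so the Cauchy–Schwarz inequality yields

$$
|[H,Z]|\le\sum_l\big(\sqrt{J\gamma}\|Z_l\|_F+5b\big)|H|_l\le\sqrt2\big(2\sqrt{J\gamma}+5b\sqrt J\big)\le C(\sqrt{\gamma\log m}+\zeta).
$$

Finally, $|[X,Y]|\le\|X\|_F\|Y\|_F$. By (8), replacing $Z$ with $L$ changes the last two estimates by at most $C\zeta$. $\square$

*Proof of Theorem 2.* The left side of (3) is at most one, and $\omega_k=1$ for $k\ge n$. We may therefore assume that $k<n$ and that Lemma 9 applies with $\alpha=r/k$. We work on its event.

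Let $H\in K$ be a unit matrix and let $L=AB^*$, where $A$ and $B$ have $r$ columns. Lemma 7, applied to $A$ and to $B$, gives $\Lambda_1$ and $\Lambda_2$ such that $L'=\Lambda_1L\Lambda_2$ is $\alpha$-flat. At most $k$ rows and $k$ columns are reweighted, so $\|H-\Lambda_1H\Lambda_2\|_F\le2\omega_k$. Reweighting does not increase the absolute value of any entry of $H-L$. Hence, for every set $E$ of entries,

$$
\|\mathcal P_E(H-L')\|_F\le\|\mathcal P_E(H-L)\|_F+2\omega_k.\tag{10}
$$

Put $x=\|H-L'\|_F$. Then $x\ge\sigma_r$ by (5), and $\|L'\|_F^2\le2+2x^2$. By (7),

$$
\Big|\|\mathcal P_{\Omega^\perp}(H-L')\|_F^2-(1-\rho)x^2\Big|\le\Delta(3+2x^2).\tag{11}
$$

If $1-\rho\ge2\Delta$, this gives $\|\mathcal P_{\Omega^\perp}(H-L')\|_F^2\ge(1-\rho)\sigma_r^2-5\Delta$. Otherwise that inequality is trivial, because its right side is negative. Using (10) with $E=\Omega^\perp$ and taking the infimum in (5), we obtain

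$$
(\sigma_r(\Omega)+2\omega_k)^2\ge(1-\rho)\sigma_r^2-5\Delta .
$$

Conversely, choose $H$ and $L$ with $\|H-L\|_F=\sigma_r$. By (10), $x\le\sigma_r+2\omega_k\le3$. Then (5) and (11) give

$$
\sigma_r(\Omega)^2\le(1-\rho)(\sigma_r+2\omega_k)^2+21\Delta .
$$

Since $\sigma_r$, $\sigma_r(\Omega)$, and $\omega_k$ are at most one, (3) follows. $\square$

For the Haar model we need a standard estimate.

**Lemma 10.** *Let $Q$ be Haar distributed, let $\mathcal X$ be a fixed set of unit matrices, and put $w=\mathbb E\sup_{X\in\mathcal X}\langle G,X\rangle$. With high probability,*

$$
\sup_{X\in\mathcal X}\|\mathcal P_KX\|_F^2\le C(p+w^2+\log m)/N.
$$

*Proof.* Realize $K$ as the range of an $N\times p$ standard Gaussian matrix $\Phi$. Then $\|\mathcal P_KX\|_F\le\|\Phi^*X\|/s_{\min}(\Phi)$. By Gordon's inequalities [18] and Gaussian concentration, each of the bounds

$$
\sup_{X\in\mathcal X}\|\Phi^*X\|\le\sqrt p+w+t,\qquad s_{\min}(\Phi)\ge\sqrt N-\sqrt p-t
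$$

fails with probability at most $e^{-t^2/2}$. Take $t=\sqrt{20\log m}$. The claim follows if $\sqrt p+t\le\sqrt N/2$, and it is trivial otherwise. $\square$

Let $\theta_k$ be the supremum of $\|\mathcal P_KX\|_F$ over unit $X$ of rank at most $k$. This set has $w\le\sqrt k\,\mathbb E\|G\|\le2\sqrt{km}$, and the set of all $e_{ij}$ has $w\le C\sqrt{\log m}$. So, for Haar $Q$ and any given $k$, with high probability

$$
\theta_k^2\le C\left(\frac pN+\frac kn\right),\qquad\gamma\le C\,\frac{p+\log m}{N}.\tag{12}
$$

*Proof of Corollary 3.* We have $\sigma_r^2=1-\theta_r^2$. Also $\omega_k\le\theta_k$, because a matrix supported on $k$ rows or on $k$ columns has rank at most $k$. In case (a), $\theta_k^2\le k\kappa$ and $\gamma\le\kappa$; put $x=\kappa r\log^2m$. In case (b), use (12) and put $x=r\log^2m/n$. We may assume that $x\le1$. Both claims follow from Theorem 2 with $k=\lceil x^{-2/3}r\log^2m\rceil\ge r$. $\square$

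## 3. The Proof of Theorem 5

Fix $\eta=\varepsilon/20$. Throughout this section the hypotheses of Theorem 5 hold, with $c_\varepsilon$ sufficiently small. Since $\mu\ge1$, we have $\beta\ge r/n\ge1/m$, and in particular $r\le n/2$. Let

$$
T=\{UX^*+YV^*:X\in\mathbb R^{n\times r},\,Y\in\mathbb R^{m\times r}\},\qquad\Gamma=T+K,\qquad d(B)=\min_{Y\in\Gamma}\|B-Y\|_* .
$$

### 3.1. Bounding the Behavior of $\mathcal P_K$

Part (b) of the next lemma is a least-squares correction of the kind used in [2, 3]. Part (c) is an entrywise form of (2).

**Lemma 11.** *The following statements hold with high probability.*

*(a) $\|\mathcal P_\Gamma e_{ij}\|_F^2\le C\beta$ for all $i,j$.*

*(b) For each $X\in\{UV^*,L_0\}$, there is $W\in T^\perp$ with $X+W\in Q$ and*

$$
\|W\|_\infty+\lambda\|W\|\le C\sqrt{\beta\log m}\;\|X\|_F/\sqrt N .
$$

*(c) $\|M-D\|_F\le C\sqrt\beta\,\|M\|_F$ and $\|M-D\|_\infty\le C\sqrt{\beta\log m}\,\|M\|_\infty$.*

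*Proof.* Matrices in $T$ have rank at most $2r$. By (12), $\|\mathcal P_K\mathcal P_T\|\le C\sqrt\beta\le1/2$ and $\gamma\le C\beta$.

(a) For $X_1\in T$ and $X_2\in K$, it follows that $\|X_1\|_F^2+\|X_2\|_F^2\le2\|X_1+X_2\|_F^2$. Incoherence gives $\|\mathcal P_Te_{ij}\|_F^2\le2\beta$. Hence

$$
\|X_1+X_2\|_\infty\le\sqrt{2\beta}\|X_1\|_F+\sqrt\gamma\|X_2\|_F\le C\sqrt\beta\|X_1+X_2\|_F,
$$

which is equivalent to (a).

(b) When $\|\mathcal P_K\mathcal P_T\|\le1/2$, put

$$
X'=(\mathcal I-\mathcal P_T\mathcal P_K\mathcal P_T)^{-1}X\in T,\qquad W=-\mathcal P_{T^\perp}\mathcal P_KX'.
$$

Otherwise put $W=0$. With high probability, $X+W=\mathcal P_QX'$ and $\|W\|_F\le C\sqrt\beta\|X\|_F$.

The law of $W$ is invariant under all orthogonal maps that fix $T$ pointwise. So, when $W\neq0$, its direction is distributed as that of $\mathcal P_{T^\perp}G$. Since $\dim T^\perp\ge N/4$, standard Gaussian tail bounds give, with high probability,

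$$
\|\mathcal P_{T^\perp}G\|_F\ge\sqrt N/4,\qquad\|\mathcal P_{T^\perp}G\|_\infty\le C\sqrt{\log m},\qquad\|\mathcal P_{T^\perp}G\|\le\|G\|\le C\sqrt m .
$$

This proves (b).

(c) Condition on $M$, which we may assume is nonzero. The first bound is Lemma 10 for a single matrix. Write $\mathcal P_KM=sM+W$ with $W\perp M$. Then $s=\|\mathcal P_KM\|_F^2/\|M\|_F^2\le C\beta$ and $\|W\|_F\le C\sqrt\beta\|M\|_F$. The direction of $W$ is uniform in $M^\perp$. As in (b), $\|W\|_\infty\le C\sqrt{\beta\log m}\,\|M\|_F/\sqrt N$. The second bound follows from $\|M\|_F\le\sqrt N\|M\|_\infty$. $\square$

### 3.2. Bounding the Behavior of $\mathcal P_\Omega$

**Lemma 12.** *With high probability, every matrix $B$ satisfies*

$$
\|\mathcal P_\Omega B\|_1\le\eta\big(\|B\|_1+\sqrt m\,d(B)\big).
$$

*Proof.* Assume that $\rho>0$, and condition on a $Q$ satisfying Lemma 11(a). Put

$$
\mathcal B=\{B:\|B\|_1+\sqrt m\,d(B)\le1\},\qquad F=\sup_{B\in\mathcal B}\sum\chi_{ij}|B_{ij}| .
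$$

Let $s_{ij}$ be independent random signs. The contraction principle [17, Chapter 11] states that $\mathbb E\sup_z\sum s_{ij}|z_{ij}|\le\mathbb E\sup_z\sum s_{ij}z_{ij}$ when $z$ ranges over any bounded set. Together with symmetrization, it gives

$$
\mathbb EF\le\rho+2\,\mathbb E\sup_{B\in\mathcal B}\sum s_{ij}\chi_{ij}B_{ij}.
$$

Choose $t$ with $\mathbb P\{|g|>t\}=\rho$ for a standard Gaussian $g$. Then $s_{ij}\chi_{ij}$ has the law of $\psi=\operatorname{sgn}(g)\mathbf 1_{\{|g|>t\}}$, and $\mathbb E[g\mid\psi]=t'\psi$ for some $t'\ge t$. By Jensen's inequality,

$$
\mathbb EF\le\rho+\frac2t\,\mathbb E\sup_{B\in\mathcal B}\langle G,B\rangle .
$$

Now $\langle G,B\rangle\le\|\mathcal P_\Gamma G\|_\infty\|B\|_1+\|\mathcal P_{\Gamma^\perp}G\|\,d(B)$. Lemma 11(a) gives $\mathbb E\|\mathcal P_\Gamma G\|_\infty\le C\sqrt{\beta\log m}$. Jensen's inequality gives $\mathbb E\|\mathcal P_{\Gamma^\perp}G\|\le\mathbb E\|G\|\le2\sqrt m$. Thus $\mathbb EF\le\rho+C/t$.

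Every $B\in\mathcal B$ satisfies

$$
\|B\|_F\le\|\mathcal P_\Gamma B\|_F+\|\mathcal P_{\Gamma^\perp}B\|_F\le C\sqrt\beta\|B\|_1+d(B)\le C\sqrt\beta .
$$

So $F$ is convex and $C\sqrt\beta$-Lipschitz. With high probability, $F\le\rho+C/t+C\sqrt{\beta\log m}$. Since $t\to\infty$ as $\rho\to0$, this is at most $\eta$ for small $c_\varepsilon$. $\square$

The corruptions may hide large entries of $L_0$. The next lemma bounds their number and size.

**Lemma 13.** *Put $a=\|M\|_\infty$, $b=\min\{\sqrt n\,a,\|M\|_F\}$, and $E=\{(i,j):|(L_0)_{ij}|>a\}$. With high probability,*

$$
|E|\le\log m,\qquad\|L_0\|_F\le\sqrt2\|M\|_F,\qquad\|L_0\|_\infty\le\sqrt{2\beta}\,b .
$$

*Proof.* Since $M=L_0$ outside $\Omega$, we have $E\subseteq\Omega$. If $|E|>\log m$, then $\Omega$ contains the $\lfloor\log m\rfloor+1$ entries of $L_0$ of largest magnitude, with ties broken by a fixed rule. This has probability at most $\rho^{\log m}\le m^{-10}$.

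Let $h=\|L_0\|_\infty$. As $L_0=L_0VV^*$, each entry is at most $\sqrt\beta$ times the norm of its row in absolute value. Hence

$$
h^2\le\beta\|L_0\|_F^2,\qquad h^2\le\beta(na^2+h^2|E|).
$$

By the first inequality and Hoeffding's inequality, $\|\mathcal P_\Omega L_0\|_F^2\le\frac12\|L_0\|_F^2$, except with probability $e^{-1/(8\beta)}\le m^{-10}$. Then $\|L_0\|_F^2\le2\|M\|_F^2$, and so $h^2\le2\beta\|M\|_F^2$. The second inequality gives $h^2\le2\beta na^2$, because $\beta|E|\le1/2$. $\square$

*Proof of Theorem 5.* We work on the events of Lemmas 11–13. Let $(L_0+A,S_0+B)$ be feasible, so that $A+B\in K$. Put

$$
R=\|\mathcal P_{T^\perp}A\|_*+\lambda\|B\|_1 .
$$

Since $B+\mathcal P_{T^\perp}A\in\Gamma$, we have $d(B)\le\|\mathcal P_{T^\perp}A\|_*$. Lemma 12 gives $\lambda\|\mathcal P_\Omega B\|_1\le\eta R$. The subgradient inequality for the nuclear norm and the triangle inequality give

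$$
\begin{aligned}
\|L_0+A\|_*&\ge\|L_0\|_*+\langle UV^*,A\rangle+\|\mathcal P_{T^\perp}A\|_*,\\
\|S_0+B\|_1&\ge\|S_0\|_1+\|B\|_1-2\|\mathcal P_\Omega B\|_1 .
\end{aligned}
$$

Therefore $f(L_0+A,S_0+B)-f(L_0,S_0)$ is at least

$$
(1-2\eta)R+\langle UV^*,A\rangle+\frac{\langle L_0,A\rangle+\langle S_0,B\rangle}{\tau}+\frac{\|A\|_F^2+\|B\|_F^2}{2\tau}.\tag{13}
$$

For $X$ and $W$ as in Lemma 11(b), we have $\langle X+W,A+B\rangle=0$ and $W\in T^\perp$. Hence

$$
|\langle X,A+B\rangle|\le\|W\|\,\|\mathcal P_{T^\perp}A\|_*+\|W\|_\infty\|B\|_1\le C\sqrt{\beta\log m}\,\frac{\|X\|_F}{\lambda\sqrt N}\,R.\tag{14}
$$

Incoherence gives $\|UV^*\|_F/\sqrt N\le\|UV^*\|_\infty\le\lambda\sqrt\beta$. By (14),

$$
|\langle UV^*,A\rangle|\le|\langle UV^*,A+B\rangle|+\sqrt\beta R\le\eta R.\tag{15}
$$

Next put $Y=\mathcal P_EL_0$, with $E$ as in Lemma 13, and write

$$
\langle L_0,A\rangle+\langle S_0,B\rangle=\langle L_0,A+B\rangle+\langle M-2(L_0-Y),B\rangle-2\langle Y,B\rangle .
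$$

We bound the three terms in absolute value. By (14) and $\|L_0\|_F\le\sqrt{2N}\,a$, the first is at most $\eta aR/\lambda$.

The entries of $M-2(L_0-Y)$ have magnitude at most $a$ outside $\Omega$ and at most $3a$ on $\Omega$. So the second term is at most

$$
a\|B\|_1+2a\|\mathcal P_\Omega B\|_1\le(1+2\eta)aR/\lambda .
$$

For the third, Lemmas 11(a) and 13 give

$$
\|\mathcal P_\Gamma Y\|_\infty\le C\beta\|Y\|_1\le C\beta^{3/2}b\log m,\qquad\|Y\|_F\le\sqrt{2\beta n\log m}\;a\le\eta a/\lambda .
$$

Thus

$$
|\langle Y,B\rangle|\le\|\mathcal P_\Gamma Y\|_\infty\|B\|_1+\|Y\|_F\,d(B)\le(C\beta^{3/2}b\log m+\eta a)R/\lambda .
$$

Combining these estimates with (15), we find that (13) is at least

$$
\left(1-3\eta-\frac{(1+5\eta)a+C\beta^{3/2}b\log m}{\lambda\tau}\right)R+\frac{\|A\|_F^2+\|B\|_F^2}{2\tau}.
$$

By Lemma 11(c), $(1-\eta)a\le\|D\|_\infty$ and $(1-\eta)\|M\|_F\le\|D\|_F$. Our choice of $\eta$ gives

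$$
\frac{1+5\eta}{(1-3\eta)(1-\eta)}\le1+\varepsilon .
$$

So (4), with a large absolute constant $C_0$, makes the coefficient of $R$ nonnegative. The objective therefore increases strictly unless $A=B=0$. If $\|L_0\|_\infty\le a$, then $Y=0$ and the term containing $b$ is absent. $\square$

*Proof of Proposition 6.* The pair $((1-t)L_0,S_0+tL_0)$ is feasible. As $t\downarrow0$, its objective value minus $f(L_0,S_0)$ is at most

$$
t\big(\lambda\|L_0\|_1-\langle L_0-S_0,L_0\rangle/\tau\big)+O(t^2).
$$

Optimality forces the coefficient of $t$ to be nonnegative. $\square$

## 4. Conclusion

For every subspace with a sufficiently spread complement, random corruptions of density $\rho$ multiply the squared lower isometry constant on low-rank matrices by $1-\rho$, up to the error in (3). For a Haar subspace and moderate rank, the observable choice $\tau=(1+\varepsilon)\|\mathcal P_QM\|_\infty/\lambda$ gives exact recovery, and the constant $1$ cannot be lowered.

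Three questions remain open here. The factor $\log^2m$ in (3) is one logarithm above the lower bound of Remark 4. We have not shown that the second term of (4) is optimal at high rank. Finally, Theorem 5 is proved only for random $Q$.
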